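\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,framed,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\into}{\partial^{-}}

\title{\Large Push-Relabel in $O(mn)$ Time at Every Density,\\ and in Subquadratic Time on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, strongly polynomial push-relabel algorithm that finds a maximum flow in a network with $n$ vertices, $m$ arcs and real capacities in $m^{11/6}\log^{O(1)}m$ time. For $m=O(n)$, this improves by a polynomial factor on the $O(n^2)$ bound for push-relabel (Mehta, 2013) and on Orlin's $O(n^2/\log n)$ bound (STOC '13). Combined with the algorithm of King, Rao and Tarjan, it gives an $O(mn)$-time push-relabel algorithm at every edge density, which Mehta left open.

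Like Mehta's algorithm, ours runs push-relabel on auxiliary networks in a series of scaling phases. The main new step builds compact networks without maintaining a transitive closure. The exponent $11/6$ uses the weighted push-relabel algorithm of Bernstein et al.\ (FOCS '25) as a subroutine. Without it we obtain $O(m^{43/22}\log^2m)$ time, which still suffices for the $O(mn)$ bound.
\end{abstract}

\section{Introduction}

The push-relabel method of Goldberg and Tarjan \cite{GT88} solves the maximum flow problem in $O(mn\log(n^2/m))$ time, however large the capacities are. Much later work has gone into removing the logarithm. King, Rao and Tarjan \cite{KRT} reached $O(mn)$ for $m\ge n^{1+\epsilon}$. Orlin and Gong \cite{OG} refined the excess scaling of Ahuja and Orlin \cite{AO} and obtained $O(mn\log n/\log\log n)$ on sparse networks. Mehta \cite{Mehta} combined excess scaling with compact networks. His main theorem is an $O(mn)$ bound for $m=O(n)$, and he asked for an extension to all densities.

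Outside the push-relabel family, Orlin \cite{Orlin13} obtained $O(mn+m^{31/16}\log^2n)$ in general and $O(n^2/\log n)$ for $m=O(n)$. The term $mn$ pays for the transitive closure of the arcs of very large residual capacity. Dadush, Orlin, Sidford and V\'egh \cite{DOSV} reduced this cost for networks with special structure. For general networks, Karczmarz and Pilarski \cite{KP} note that strongly polynomial bounds have not improved by a polynomial factor since the 1980s. Much faster algorithms are known for integer capacities of moderate size $U$ \cite{GR,CKL,BBST,BBLST,Wice}, but their running times grow with $\log U$.

\paragraph*{Our contribution}
We remove the sparsity hypothesis from Mehta's theorem, and we improve its bound by a polynomial factor on the networks it covers.

\begin{thm}\label{thm:main}
There is a deterministic, strongly polynomial push-relabel algorithm that finds a maximum flow in a network with $m$ arcs and nonnegative real capacities in $m^{11/6}\log^{O(1)}m$ time. A variant that does not use \cite{BBLST} runs in $O(m^{43/22}\log^2m)$ time. The only operations on real numbers are addition, subtraction, comparison and halving.
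\end{thm}

\begin{corr}\label{cor:main}
There is a deterministic, strongly polynomial push-relabel algorithm that runs in $O(mn)$ time on all networks, and in $n^{11/6}\log^{O(1)}n$ time when $m=O(n)$.
\end{corr}

We use the term \emph{push-relabel} in the sense of \cite{Mehta}. The algorithm builds auxiliary networks, solves each of them by pushes and relabelings, and transfers the result back. Labels may be reset, and arcs need not have unit length. We make no claim about selection rules for the unmodified Goldberg--Tarjan algorithm. Our proofs use no result of \cite{Mehta}.

\paragraph*{Our approach}
As in Orlin's minimum cost flow algorithm \cite{Orlin93}, we replace capacities by supplies and contract arcs that carry enough flow. All scaling phases together then have $O(m)$ active vertices. As in \cite{Orlin13}, a phase with many active vertices works on the whole network. A phase with few works on a compact network whose pseudoarcs represent paths.

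To find pseudoarcs cheaply, we keep a \emph{level} for every vertex, following the incremental cycle detection algorithm of Bender, Fineman, Gilbert and Tarjan \cite{BFGT}. Levels persist from phase to phase and never decrease. We admit deficits to the compact network one level at a time. We search forward from an excess only while the deficits admitted so far cannot absorb it.

In cycle detection, the arc that causes a search stays in the graph and pays for it. Here flow sent along a pseudoarc may be cancelled, so a different argument is needed. We show with cuts that every vertex scanned on the way to level $j$ reaches that level within two more phases.

\paragraph*{Major Results}
Let $h$ bound the levels. Theorem \ref{thm:main} rests on three facts.
\begin{enumerate}[(1)]
\item The phases have $O(m)$ active vertices in total (Lemma \ref{lem:active}).
\item The pseudoarcs that we find suffice to solve a phase exactly (Lemma \ref{lem:sweep}).
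\item The forward searches scan $O(mh)$ arcs in total (Theorem \ref{thm:scan}).
\end{enumerate}

\section{Preliminaries}

\subsection{Definitions}

The input is a directed graph $G=(V,A)$ with source $s$, sink $t$ and finite real capacities $c$. We may assume that all capacities are positive and that there are no loops or isolated vertices. An operation on real numbers or on $O(\log m)$-bit integers takes unit time. For a vector $x$ and a set $X$ of coordinates, $x(X)$ denotes the sum over $X$.

We work with a standard uncapacitated network $H$. It has \emph{ordinary nodes} $V\cup A$ and two \emph{poles} $\bot$ and $\top$. For each $a=(u,v)\in A$ it has arcs $(a,u)$ and $(a,v)$. For each ordinary node $z$ it has arcs $(\bot,z)$ and $(z,\top)$. Note that $H$ is acyclic. Let $N=O(m)$ be a power of two that is at least $16$ and at least the number of arcs of $H$. Then $N$ also bounds the number of nodes.

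The \emph{supply} of $a\in A$ is $b(a)=c(a)$. The supply of $v\in V$ is minus the total capacity of the arcs leaving $v$ in $G$, except that we add $C=2c(A)$ at $s$ and subtract $C$ at $t$. Given a vector $x$ on the arcs of $H$, the \emph{excess} $e(v)$ of an ordinary node is $b(v)$ plus its inflow minus its outflow. Excesses may be negative.

A \emph{cut} is a node set $Z$ that contains $\top$, omits $\bot$, and has no leaving arc. Let $\into Z$ be the set of arcs entering $Z$. Summing over the ordinary nodes of a cut gives
\begin{equation}\label{eq:cut}
e(Z)=b(Z)+x(\into Z)-x(\into\{\top\}).
\end{equation}
The following routine lemma is proved in Appendix \ref{app:flow}.

\begin{lem}\label{lem:flow}
Suppose $x\ge0$ leaves no excess at any ordinary node, and $x(\into Z)=0$ for some cut $Z$. Then a maximum flow of $G$ can be computed from $x$ in $O(N\log N)$ time.
\end{lem}

Besides dynamic trees \cite{ST}, we use three known results. All are deterministic.

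\begin{lem}[Haeupler et al.\ \cite{HKMST}]\label{lem:scc}
In a graph with $O(N)$ vertices that undergoes $O(N)$ arc insertions, the strong components and a topological order of them can be maintained in $O(N^{3/2})$ total time. Two components can be compared in constant time.
\end{lem}

\begin{lem}[Bernstein et al.\ \cite{BBLST}]\label{lem:dense}
In a directed graph with $k$ vertices, uncapacitated arcs, and integer vertex capacities bounded by a polynomial in $k$, a weighted push-relabel algorithm finds an integral maximum flow in $k^2\log^{O(1)}k$ time.
\end{lem}

\begin{lem}[King, Rao and Tarjan \cite{KRT}]\label{lem:krt}
For each fixed $\epsilon>0$ there is a strongly polynomial push-relabel algorithm that runs in $O(mn+n^{2+\epsilon})$ time.
\end{lem}

\subsection{The Push-Relabel Algorithm for Integer Capacities}\label{sec:pr}

The next lemma restates the binary length method of Goldberg and Rao \cite{GR} in push-relabel form. The bound, the contraction of strong components and the routing inside them are theirs. The discharge rule is the preflow rule for blocking flows \cite{GT90}.

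\begin{lem}\label{lem:pr}
Consider a network with $n'$ vertices, $m'$ arcs, integer capacities, and maximum flow value at most $U$, where $U\ge2$. Push-relabel finds an integral maximum flow in $O(\Lambda(m'+n')\log n'\log U)$ time, where $\Lambda=\lceil3\min\{(m')^{1/2},(n')^{2/3}\}\rceil$.
\end{lem}

In this subsection $s$ and $t$ are the source and sink of this network. Merge parallel arcs, and let $r(u,v)$ denote residual capacity. A \emph{stage} begins with an integer bound $R\ge\Lambda$ on the flow that remains to be sent. It sets $\delta=\lfloor R/\Lambda\rfloor$ and sets every distance label $d(v)$ to $0$.

\begin{cond}[Validity]\label{cond:valid}
We have $d(t)=0$. If $r(u,v)>0$ and $d(u)>d(v)$, then $d(u)=d(v)+1$ and $r(u,v)\le3\delta$.
\end{cond}

The stage runs in \emph{rounds} until $d(s)=\Lambda$. An arc $(u,v)$ is \emph{admissible} for a round if, when the round starts, either $d(u)=d(v)+1$ and $r(u,v)>0$, or $d(u)=d(v)$ and $r(u,v)\ge2\delta$. The strong components of the admissible arcs are \emph{clusters}. Labels are constant on each cluster.

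We contract the clusters, which gives an acyclic network, and place $\delta$ units of excess on the cluster of $s$. All clusters start unmarked. We then apply the following procedure for as long as possible.

\begin{framed}
\noindent\textbf{Procedure} \textit{discharge}($X$)

\noindent Applies when $X$ has positive excess, $t\notin X$, and $X$ is not a marked cluster containing $s$.
\begin{enumerate}[1.]
\item If $X$ is unmarked and has an unsaturated admissible arc to an unmarked cluster, \emph{push} along that arc.
\item If $X$ is unmarked and has no such arc, \emph{relabel}: add $1$ to $d$ on $X$, and mark $X$.
\item If $X$ is marked, \emph{push} back along an arc that carries flow into $X$ in this round.
\end{enumerate}
\end{framed}

Appendix \ref{app:trees} shows how to do this in $O((m'+n')\log n')$ time. Afterwards we withdraw any excess left at the cluster of $s$. The flow between clusters is acyclic and has value at most $\delta$. Within each cluster, we gather the entering flow at one vertex along an in-tree of admissible arcs, and distribute it along an out-tree. This puts at most $2\delta$ on any arc, so capacities are respected.

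\begin{proof}[Proof of Lemma \ref{lem:pr}]
We first check that a round preserves Condition \ref{cond:valid}. When it ends, every admissible arc from a marked cluster to an unmarked one is saturated, since only marked clusters return flow. Let $(u,v)$ be residual with $d(u)>d(v)$ after the round. Labels rose by at most $1$, so $d(u)\ge d(v)$ held before it.

Suppose the earlier inequality was strict. Then $(v,u)$ was not admissible, so $r(u,v)$ did not grow. Hence $(u,v)$ was admissible, with $r(u,v)\le3\delta$. As it is still residual, we did not mark $u$ without marking $v$, and the labels still differ by $1$.

Suppose instead that the labels were equal. Then $u$ is marked and $v$ is not, so $(u,v)$ was not admissible. Its residual capacity was below $2\delta$ and grew by at most $\delta$. This proves the condition.

Each round delivers $\delta$ units or raises $d(s)$. A stage therefore has at most $R/\delta+\Lambda\le3\Lambda$ rounds. At its end, consider the sets $\{v:d(v)\ge i\}$ for $1\le i\le\Lambda$. A residual arc leaving the $i$th set goes from label $i$ to label $i-1$. Some set has at most $m'/\Lambda$ such arcs. Also, some two consecutive labels are held by at most $2n'/\Lambda$ vertices, so some set has at most $(n'/\Lambda)^2$ such arcs. The remaining flow is thus at most
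\[
3\delta\min\{m'/\Lambda,\ (n'/\Lambda)^2\}\le R/3 .
\]
After $O(\log U)$ stages, fewer than $\Lambda$ units remain. We push these one at a time along exact distance labels, with a global relabeling before each.
\end{proof}

\section{Abundant Arcs and Scaling Phases}\label{sec:phases}

The algorithm maintains a vector $x\ge0$ on $H$, initially zero, and a growing set of \emph{abundant} arcs, initially empty. Let $H^+$ be $H$ together with the reversals of the abundant arcs. Its strong components are called \emph{blocks}. Let $D$ be the acyclic multigraph on the blocks formed by the arcs of $H$ that join different blocks. No arc of $D$ enters the block of $\bot$ or leaves the block of $\top$.

A block is \emph{free} if it contains no pole. Its excess is the sum of the excesses of its nodes. A \emph{block cut} is a cut that is a union of blocks.

Let $\beta$ be an integer vector on the free blocks. A block $v$ is a \emph{sender} if $\beta(v)>0$ and a \emph{receiver} if $\beta(v)<0$. A \emph{shipment} is an integer vector $y\ge0$ on the arcs between free blocks whose net outflow at each free block $v$ lies between $0$ and $\beta(v)$. Its value is the total net outflow of the senders. Finding a maximum shipment is a max-flow problem: join a new source to the senders, and the receivers to a new sink, by arcs of capacity $|\beta(v)|$.

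We \emph{complete} a shipment by placing the unused supply of each sender on an arc to $\top$, and the unmet demand of each receiver on an arc from $\bot$. Every free block $v$ then has net outflow $\beta(v)$. If the shipment is maximum, some block cut $\hat Z$ has $y(\into\hat Z)=0$. Indeed, take the block of $\top$ together with the blocks on the source side of a minimum cut in the max-flow problem.

We run the following phase for $p=1,2,\ldots$ until every free block has zero excess. Set $E_0=\emptyset$.

\begin{framed}
\begin{alg}\label{alg:phase}Scaling phase $p$.\end{alg}
\begin{description}
\item[Step 1.] Let $\Delta_p$ be the sum of $|e(v)|$ over the free blocks, and let $\eta_p=\Delta_p/N^{10}$. Call a free block \emph{active} if $|e(v)|\ge\eta_p/N^2$. Set $\beta(v)=\lfloor e(v)/\eta_p\rfloor$ on active blocks and $\beta(v)=0$ on the others.
\item[Step 2.] Find a maximum shipment $y$ and complete it.
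\item[Step 3.] Add $g_p(a)=\eta_p\max\{y(a)-N,0\}$ to $x(a)$ for each arc $a$ of $D$. Let $E_p$ be the set of arcs with $g_p(a)>0$.
\item[Step 4.] Declare the arcs of $E_{p-1}$ abundant, and update the blocks.
\end{description}
\end{framed}

Fix, for the analysis only, a cut $Z^*$ that maximizes $b(Z^*)$. Define the \emph{slack} of a cut $Z$ by
\[
\sigma(Z)=b(Z^*)-b(Z)-x(\into Z).
\]
By \eqref{eq:cut}, any two block cuts satisfy
\begin{equation}\label{eq:slack}
\sigma(Z)-\sigma(Z')=e(Z')-e(Z),
\end{equation}
and only free blocks contribute to the right side.

\begin{lem}\label{lem:slack}
Throughout the algorithm, $Z^*$ is a block cut, $x(\into Z^*)=0$, and $\sigma(Z)\ge0$ for every block cut $Z$. At the start of phase $p$, every block cut has $\sigma(Z)\le\Delta_p$.
\end{lem}
\begin{proof}
The first statement holds initially. Assume it at the start of phase $p$. Then $\sigma(Z^*)=0$, and \eqref{eq:slack} gives $\sigma(Z)\le\Delta_p$.

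Each free block has $|e(v)/\eta_p-\beta(v)|<1$. Hence every block cut $Z$ satisfies
\[
y(\into Z)=\beta(\hat Z)-\beta(Z)\le\frac{e(\hat Z)-e(Z)}{\eta_p}+N\le\frac{\sigma(Z)}{\eta_p}+N .
\]
The last step uses \eqref{eq:slack} and $\sigma(\hat Z)\ge0$. If $g_p$ is positive on an arc entering $Z$, then $g_p(\into Z)\le\eta_p(y(\into Z)-N)\le\sigma(Z)$. So Step 3 keeps all these slacks nonnegative. In particular, it adds no flow to $\into Z^*$.

Abundant arcs carry flow, so none enters $Z^*$. No arc of $H^+$ leaves $Z^*$, and it remains a block cut after Step 4.
\end{proof}

In particular, the two poles never share a block. Let $\Delta'_p$ be the total absolute excess of the free blocks just after Step 3.

\begin{lem}\label{lem:decay}
$\Delta_{p+1}\le\Delta'_p\le\Delta_p/N^7$. Consequently $\Delta_{p+2}\le\Delta'_{p+1}\le\eta_p/N^4$.
\end{lem}
\begin{proof}
Adding $\eta_py$ to $x$ would leave total absolute excess at most $N\eta_p$. The vector $g_p$ differs from $\eta_py$ by at most $N\eta_p$ on each arc. So $\Delta'_p\le(N+2N^2)\eta_p\le N^3\eta_p$. Merging blocks cannot increase the total.
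\end{proof}

\begin{lem}\label{lem:active}
Let $K_p$ be the number of active blocks in phase $p$. Then $\sum_pK_p\le6N$, and there are at most $6N$ phases.
\end{lem}
\begin{proof}
Let $v$ be active in phase $p$, and suppose it is still a block in phase $p+1$. By Lemma \ref{lem:decay}, its excess changes in one of these two phases. An arc of $E_p\cup E_{p+1}$ therefore joins it to another block, and $v$ is merged before phase $p+3$. So each block is active in at most three phases.

The blocks that ever exist form a laminar family, which has fewer than $2N$ members. Finally, every phase has an active block.
\end{proof}

\section{Compact Networks}\label{sec:compact}

It remains to implement Step 2. Fix integer parameters $K$ and $B$ between $1$ and $N$, and put $h=\lfloor N/B\rfloor$. A phase is \emph{large} if $K_p>K$. In a large phase we apply Lemma \ref{lem:pr} to all of $D$, which takes $O(N^{3/2}\log^2N)$ time. This section deals with the other phases, which we call \emph{small}.

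\subsection{Levels}

Every node has an integer \emph{level} $\ell(v)$, initially $0$. Let $\alpha(v)$ count the arcs of $H$ whose head can reach $v$ in $H^+$, where every node reaches itself. This number never decreases. We maintain the following condition, adapted from \cite{BFGT}.

\begin{cond}[Levels]\label{cond:level}
\textup{(a)} Every arc $(u,v)$ of $H^+$ has $\ell(u)\le\ell(v)$. \textup{(b)} Every node has $B\,\ell(v)\le\alpha(v)$.
\end{cond}

Thus levels are at most $h$ and are constant on blocks. The pole $\bot$ has the lowest level, and $\top$ has the highest.

Whenever an arc $(u,v)$ violates (a), we add $1$ to $\ell(v)$, and we repeat until no violation remains. This preserves (b), because $\alpha(v)\ge\alpha(u)$. We restore (a) in this way after Step 4 of every phase.

An arc of $D$ is \emph{flat} if its ends have equal level. For a block $u$, let $L(u)$ be the set of flat arcs that lie on paths of flat arcs ending at $u$.

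\begin{lem}\label{lem:prepare}
In a small phase we can raise levels, keeping Condition \ref{cond:level}, so that $|L(u)|<B$ for every receiver $u$. The sets $L(u)$ are found by scanning at most $B$ arcs per receiver.
\end{lem}
\begin{proof}
Take the receivers in topological order. From each receiver $u$, search backward along flat arcs until $L(u)$ is exhausted or $B$ arcs have been seen. If $B$ arcs are seen, add $1$ to the level of $u$ and restore (a).

To check (b) in that case, let $j$ be the old level of $u$. Among the tails of the $B$ arcs, let $z$ be the first in topological order. The head of each of these arcs reaches $u$ but not $z$, and $z$ reaches $u$. Hence $\alpha(u)\ge\alpha(z)+B\ge(j+1)B$.

Only $u$ and its descendants rise, so $L(u)$ becomes empty. No earlier receiver rises, and neither does any ancestor of one. The sets found earlier are therefore unchanged.
\end{proof}

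\subsection{Creating the Compact Network}

The \emph{compact network} consists of a source, the senders, some of the receivers, and a sink. The source has an arc of capacity $\beta(w)$ to each sender $w$. Each receiver $u$ has an arc of capacity $|\beta(u)|$ to the sink. An uncapacitated \emph{pseudoarc} $(w,u)$ stands for a path from $w$ to $u$ in $D$. If there are no receivers, the zero shipment is maximum. Otherwise we proceed as follows.

\begin{framed}
\begin{alg}\label{alg:compact}Step 2 of a small phase.\end{alg}
\noindent Apply Lemma \ref{lem:prepare}. Let $J$ be the highest level of a receiver, and let $P_0$ be the set of all senders. Start with no receivers and no pseudoarcs. For $j=0,1,\ldots,J$:
\begin{enumerate}[(a)]
\item By one forward search, find the set $X_j$ of blocks of level less than $j$ that are reachable from $P_j$. Record the set $S_j$ of arcs of $D$ with tail in $X_j$.
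\item Add each receiver $u$ of level $j$ to the compact network. Search backward from $u$ along $L(u)\cup S_j$, and keep the search tree. Add a pseudoarc $(w,u)$ for every $w\in P_j$ that is found.
\item Find an integral maximum flow in the compact network by push-relabel. Let $P_{j+1}$ be the set of senders reachable from the source in its residual network.
\end{enumerate}
Transfer the last flow from the pseudoarcs to the arcs of the search trees.
\end{framed}

The transfer takes one pass over each tree, from the leaves to the root. The compact network may lack many pseudoarcs, and we now show that they are not needed. The proof uses the nesting of minimum cuts familiar from parametric flows \cite{GGT}.

For a set $P$ of senders, let $\varphi_j(P)$ be $\beta(P)$ minus the total demand of the receivers of level less than $j$ that are reachable from $P$ in $D$. This function is supermodular, so it has a unique smallest maximizer.

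\begin{lem}\label{lem:sweep}
For $0\le j\le J+1$, the set $P_j$ is the smallest maximizer of $\varphi_j$, and $P_0\supseteq P_1\supseteq\cdots\supseteq P_{J+1}$. Algorithm \ref{alg:compact} returns a maximum shipment.
\end{lem}
\begin{proof}
Define $\psi_j$ like $\varphi_j$, but count only the receivers joined to $P$ by pseudoarcs. It is also supermodular. By the max-flow min-cut theorem, the flow found in iteration $j$ has value $\beta(P_0)-\max\psi_{j+1}$, and $P_{j+1}$ is the smallest maximizer of $\psi_{j+1}$. In the same way, a maximum shipment has value $\beta(P_0)-\max\varphi_{J+1}$.

We prove by induction that the sets are nested, and that $\varphi_j$ and $\psi_j$ have the same maximum and the same smallest maximizer $P_j$. This is clear for $j=0$. Assume it for $j$. For every $P$, supermodularity gives
\[
\varphi_j(P\cap P_j)\ge\varphi_j(P)+\varphi_j(P_j)-\varphi_j(P\cup P_j)\ge\varphi_j(P).
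\]
The function $\varphi_j-\varphi_{j+1}$ is nondecreasing under inclusion, so $\varphi_{j+1}(P\cap P_j)\ge\varphi_{j+1}(P)$. The same argument applies to $\psi$. Hence the smallest maximizers of $\varphi_{j+1}$ and $\psi_{j+1}$ both lie in $P_j$.

It now suffices to show that these two functions agree on subsets of $P_j$. Suppose $w\in P_j$ reaches a receiver $u$ of level $i\le j$. Then $w\in P_i$. Levels do not decrease along a path from $w$ to $u$. The arcs of the path with tail below level $i$ are in $S_i$, and the others are in $L(u)$. So the pseudoarc $(w,u)$ was added in iteration $i$.
\end{proof}

\subsection{Size of the Forward Searches}

A single forward search may cover most of $D$. The next lemma lets us charge it to later increases in level.

\begin{lem}[Rising Lemma]\label{lem:rise}
Suppose that $w\in P_j$ in a small phase $p$, where $j\le J$. If phase $p+2$ takes place, then $\ell(w)\ge j$ at its end.
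\end{lem}
\begin{proof}
Let $Z$ be the set of nodes of level at least $j$ at the end of phase $p+2$, and suppose that $w$ is outside $Z$. Then $\bot\notin Z$. Since $j\le J$, we have $\top\in Z$. No arc of $H^+$ leaves $Z$ at this time. So $Z$ is a block cut, and it was one at all earlier times.

The arcs of $E_p\cup E_{p+1}$ are abundant by now, so none of them enters $Z$. The slack of $Z$ was therefore the same at the start of phases $p$ and $p+2$. By Lemmas \ref{lem:slack} and \ref{lem:decay},
\begin{equation}\label{eq:small}
\sigma(Z)\le\Delta_{p+2}\le\eta_p/N^4\qquad\text{at the start of phase }p.
\end{equation}

For the rest of the proof, all quantities refer to iteration $j$ of Algorithm \ref{alg:compact} in phase $p$. Let $Y$ be the set of blocks outside $Z$ that are reachable from $P_j\setminus Z$. These blocks are free, and $Z\cup Y$ is a block cut.

Consider a receiver in $Y$. Its level is less than $j$, because levels never fall. It is reachable from $P_j$. It is not reachable from $P_j\cap Z$, because no arc leaves $Z$. Since $Y$ contains $P_j\setminus Z$, it follows that
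\[
\beta(Y)\ge\varphi_j(P_j)-\varphi_j(P_j\cap Z)\ge1 .
\]
The last inequality holds because $\varphi_j$ is integral, $P_j$ is its smallest maximizer, and $w\in P_j\setminus Z$.

Active blocks have $e(v)\ge\eta_p\beta(v)$. The other free blocks have $\beta(v)=0$ and $e(v)>-\eta_p/N^2$. Thus $e(Y)\ge\eta_p-\eta_p/N$. By \eqref{eq:slack} and Lemma \ref{lem:slack},
\[
\sigma(Z)=\sigma(Z\cup Y)+e(Y)\ge\eta_p/2 ,
\]
which contradicts \eqref{eq:small}.
\end{proof}

\begin{thm}\label{thm:scan}
The sum of $|S_j|$ over all iterations of all small phases is at most $3Nh$.
\end{thm}
\begin{proof}
The set $S_0$ is always empty. Fix an arc $a$ and a number $j$ with $1\le j\le h$. Let $p$ be the first phase in which $a\in S_j$. The tail of $a$ is reachable in $H^+$ from some $w\in P_j$, and this remains true later. By Lemma \ref{lem:rise} and Condition \ref{cond:level}(a), the tail has level at least $j$ in every phase after $p+2$. So $a\in S_j$ in at most three phases.
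\end{proof}

\section{Validity of Pushes Inside Blocks}\label{sec:restore}

When the phases stop, every free block has zero excess, but its individual nodes may not. We now repair this by pushing flow inside the blocks. We must check that no abundant arc is overdrawn.

\begin{lem}\label{lem:restore}
After the last phase, $x$ can be changed in $O(N\log N)$ time into a nonnegative vector that leaves no excess at any ordinary node and has $x(\into Z^*)=0$.
\end{lem}
\begin{proof}
Let $q$ be the last phase. For $p=q,q-1,\ldots,1$, we undo the merges of phase $p$ while keeping every free block at zero excess.

Consider a block formed in Step 4 of phase $p$. Its parts are strongly connected by the arcs of $H$ between them and the reversals of arcs in $E_{p-1}$. Choose a root part, taking the one with a pole if there is one. Push the positive excesses of the other parts to the root along an in-tree. Fill their deficits from the root along an out-tree. If the block is free, its root ends with zero excess as well. The blocks of phase $1$ are single nodes, so in the end no ordinary node has excess.

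Let $z_p$ be the sum of $g_p,\ldots,g_q$ and of the corrections made for phases $p,\ldots,q$. We claim that $\|z_p\|_1\le2N\Delta_p$. This holds for $p=q+1$, where both sides are zero. Just before we undo phase $p$, the current vector is $g_1+\cdots+g_p+z_{p+1}$. The total absolute excess of the free blocks of phase $p$ is therefore at most
\[
\Delta'_p+2\|z_{p+1}\|_1\le5N\Delta'_p .
\]
This also bounds the correction on any one arc. Since $D$ is acyclic, each arc has $y(a)\le\Delta_p/\eta_p+1$ and so $g_p(a)\le\Delta_p$. Lemma \ref{lem:decay} now gives
\[
\|z_p\|_1\le N\Delta_p+2N\Delta'_p+5N^2\Delta'_p\le2N\Delta_p ,
\]
as claimed.

An arc is corrected only for the phase $p$ in which its ends were merged. Its flow can fall only if it lies in $E_{p-1}$. In that case it carries at least $\eta_{p-1}$, because shipments are integral. It loses at most $5N\Delta'_p\le5\eta_{p-1}/N^3$. Hence $x$ stays nonnegative. No corrected arc enters the block cut $Z^*$.

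For the time bound, record the merges as a forest. A lowest common ancestor computation assigns each arc to its merge and to the two parts it joins. Order the nodes so that every block is an interval. A tree of partial sums then gives the excess of any part in $O(\log N)$ time. There are $O(N)$ parts and $O(N)$ corrections.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:time}

The full algorithm builds $H$, repeats Algorithm \ref{alg:phase} until it stops, and applies Lemmas \ref{lem:restore} and \ref{lem:flow}. By these lemmas it returns a maximum flow.

\subsection{Time to Maintain Blocks \& Levels}

Lemma \ref{lem:scc} maintains the blocks and their order in $O(N^{3/2})$ time. A union-find structure gives the block of a node. Each block keeps linked lists of its leaving arcs and of its flat entering arcs. Lists are concatenated when blocks merge, and an arc inside a block is dropped for good when a search first meets it.

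When the level of a node rises, we scan its incident arcs to update the lists and to restore Condition \ref{cond:level}(a). Each node rises at most $h$ times, so this takes $O(Nh\log N)$ time in total.

We store $y$ and $g_p$ by their nonzero entries. We keep the free blocks in a heap keyed by $|e(v)|$, together with the sum of the keys. An arc belongs to at most two of the sets $E_p$, so there are $O(N)$ heap updates. Each value $\beta(v)$ is found by binary search with $O(\log N)$ additions and comparisons, and each value $g_p(a)$ by $O(\log N)$ additions. By Lemma \ref{lem:active}, all of this takes $O(N\log N)$ time.

\subsection{Time for the Phases}

Choose $\tau\ge K$ so that, in a phase with $K_p\le K$ active blocks, one compact network can be solved in $O(K_p\tau)$ time.

\begin{lem}\label{lem:time}
The algorithm runs in time
\[
O\!\left(\frac{N^{5/2}\log^2N}{K}+NB\log N+Nh\,(K\log N+\tau)\right).
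\]
\end{lem}
\begin{proof}
By Lemma \ref{lem:active} there are at most $6N/K$ large phases. They give the first term.

Now consider the small phases. The sets $L(u)$ contribute $O(B)$ scanned arcs per receiver, and so $O(NB)$ overall. Each set $S_j$ is scanned once forward and at most $K$ times backward. By Theorem \ref{thm:scan}, this gives $O(NhK)$ further scans. A scan costs $O(\log N)$, and transferring flow to the search trees costs no more than building them. Finally, a phase solves at most $h+1$ compact networks, for a total of $O(Nh\tau)$.

These terms dominate the maintenance costs above and the costs in Lemmas \ref{lem:flow} and \ref{lem:restore}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A compact network has $O(K_p)$ vertices and $O(K_p^2)$ arcs, and its finite capacities are at most $N^{10}+1$. Lemma \ref{lem:pr} solves it in $O(K_p^{8/3}\log^2N)$ time.

For the first bound, take $K=\lceil N^{2/3}\rceil$ and $B=\lceil N^{5/6}\rceil$. If $K_p\le N^{2/5}$, we use Lemma \ref{lem:pr}, at cost $O(K_pN^{2/3}\log^2N)$. Otherwise the capacities are polynomial in $K_p$. They are vertex capacities on the senders and receivers, so Lemma \ref{lem:dense} applies, after padding with isolated vertices if necessary. Thus we may take $\tau=N^{2/3}\log^{O(1)}N$. Every term in Lemma \ref{lem:time} is then $N^{11/6}\log^{O(1)}N$.

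For the second bound, use Lemma \ref{lem:pr} throughout, so that $\tau=K^{5/3}\log^2N$. Take $K=\lceil N^{6/11}\rceil$ and $B=\lceil N^{21/22}\rceil$. Every term is then $O(N^{43/22}\log^2N)$.

All real numbers that occur have magnitude at most $N^{O(1)}c(A)$. Each is an integer combination of the capacities divided by $N^{10q}$, where $q\le6N$ is the number of phases. For rational input they therefore have polynomial length, and the algorithm is strongly polynomial. Since $N$ is a power of two, the divisions are halvings.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $m\le n^{1.04}$, both bounds of Theorem \ref{thm:main} are $O(mn)$, since $1.04\cdot21/22<1$. Otherwise use Lemma \ref{lem:krt} with $\epsilon=0.04$. The bound for $m=O(n)$ is the first bound of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}

Push-relabel on auxiliary networks runs in $O(mn)$ time at every density. It is faster than that by a polynomial factor whenever $m\le n^{6/5-\epsilon}$ for a fixed $\epsilon>0$. Two costs in the small phases limit our exponent: each receiver searches $S_j$ separately, and each level solves its compact network from scratch. We leave open whether a strongly polynomial push-relabel algorithm can match the exponent $3/2$ of Lemma \ref{lem:pr}.

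\appendix

\section{Recovering a Flow in the Original Network}\label{app:flow}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Search from $\top$ along the arcs of $H$ and the reversals of arcs with positive flow. The nodes reached lie in $Z$, so they also form a cut that no flow enters. We may therefore assume that $Z$ is known. Nodes in $Z$ receive no flow from $\bot$, and nodes outside $Z$ send none to $\top$.

Consider $a=(u,v)\in A$. If $a\in Z$, move the flow on $(a,\top)$ to the path $a,u,\top$. If $a\notin Z$, reroute the flow that passes from $\bot$ through $a$ so that it goes directly from $\bot$ to $u$ or $v$. There is still no flow entering $Z$, and now $x(a,u)+x(a,v)=c(a)$. Set $f(a)=x(a,v)$, so that $0\le f(a)\le c(a)$.

By the definition of $b$, the net inflow of $f$ at $v\in V$ equals $x(v,\top)-x(\bot,v)$, with $C$ subtracted at $s$ and added at $t$. This net inflow has absolute value less than $C$. Hence $x(s,\top)>0$ and $x(\bot,t)>0$, so $S=Z\cap V$ contains $s$ and omits $t$. The net inflow is nonnegative on $S\setminus\{s\}$ and nonpositive on $V\setminus(S\cup\{t\})$.

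If $a=(u,v)$ has exactly one end in $S$, then $a\notin Z$, so $a$ sends no flow to that end. Thus $f$ saturates the arcs leaving $S$ and is zero on the arcs entering $S$.

Cancel the cycles of $f$ in $O(N\log N)$ time \cite{ST}. None of them crosses the cut. In reverse topological order, remove the excess of each vertex of $S\setminus\{s\}$ by lowering its inflow. In topological order, remove the deficit of each vertex of $V\setminus(S\cup\{t\})$ by lowering its outflow. No arc across the cut changes. The result is a flow whose value equals the capacity of the cut, so it is maximum.
\end{proof}

\section{Discharging with Dynamic Trees}\label{app:trees}

We implement one round of Section \ref{sec:pr} in the manner of \cite{GT88,GT90}. Call an arc between clusters \emph{usable} if rule 1 or rule 3 of \textit{discharge} would allow its tail to push excess along it.

Usable arcs out of unmarked clusters go forward in the acyclic network and end at unmarked clusters. Usable arcs out of marked clusters go backward. So the usable arcs contain no cycle. An arc that ceases to be usable never becomes usable again. This is because flow on an arc falls only after its head is marked, and never rises afterwards. A marked cluster that has excess and does not contain $s$ always has a usable arc.

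Each cluster has at most one \emph{current} arc, which is usable. We store the current arcs as a dynamic forest \cite{ST}. To discharge a root, we advance through its arc list and link it along the next usable arc. If the root is unmarked and has no such arc, we relabel it and cut off its unmarked children. To discharge any other cluster, we push as much of its excess as possible along the tree path to its root, and cut the arcs that become saturated.

Each arc is linked at most once in each direction, so there are $O(m')$ links and cuts. A push along a tree path either causes a cut or empties a cluster that is not a root. The number of non-root clusters with excess rises only at a link, and then by one. Hence there are $O(m')$ path pushes. Each tree operation takes $O(\log n')$ amortized time, so the round takes $O((m'+n')\log n')$ time.

\end{document}
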